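\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mE}{\mathbb E}
\newcommand{\mP}{\mathbb P}
\newcommand{\mR}{\mathbb R}
\newcommand{\mT}{\mathbb T}
\newcommand{\mU}{\mathbb U}
\newcommand{\tE}{\tilde{\mathbb E}}
\newcommand{\tP}{\tilde{\mathbb P}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\TV}{\mathrm{TV}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
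\allowdisplaybreaks

\begin{document}

\title[Optimal size of approximate nonlinear filters]{Optimal Size of Approximate Nonlinear Filters for Sectorial Signals Observed with L\'evy Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{{\it AMS Subject Classification (2020):} 60G35, 60G51, 41A46, 93B11.}

\thanks{{\it Keywords:} The Zakai equation, the Kushner-Stratonovich equation, finite-dimensional filters, Kolmogorov width, rational Krylov spaces.}

\begin{abstract}
We study nonlinear filtering on a fixed time interval for a time-homogeneous Markov signal with a sectorial generator (for instance, a reversible one) and a square integrable initial density. The signal is observed through finitely many bounded measurable sensors, in independent Brownian and jump noises. Put $L=\log(1/\eps)$. We construct a linear recursive filter whose mean total variation error at the terminal time is at most $\eps$ and whose dimension is at most $\exp\{(4+o(1))L\log\log L/\log L\}=\eps^{-o(1)}$, whatever the state space is. In the worst case, the constant $4$ is optimal among approximations in linear spaces of measures. For uniformly elliptic diffusions on a fixed torus, the logarithm of the optimal dimension has worst case order $\sqrt{L\log L}$. The logarithm of the number of bits needed to describe the filter by any method has this same worst case order, with no restriction on the state space.
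\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a filtered probability space which carries a Markov process $X$, the signal, together with a noisy observation of it. The filter $\pi_t$ is the conditional law of $X_t$ given the observation up to time $t$. It solves the Kushner-Stratonovich equation, and its unnormalized version $\rho_t$ solves the Zakai equation.

For observations with Brownian and jump parts, Qiao \cite{q}, following Lucic-Heunis \cite{lh}, studied uniqueness for these equations through the deterministic measure $\tE[\rho_t\otimes\rho_t]$, where $\tE$ refers to the reference probability. Uniqueness identifies the filter, but in general no finite-dimensional system can carry it exactly \cite{hms}. The same tensor measure also describes how serious this obstruction is. When $\rho_t$ has a square integrable density, it gives the kernel of a trace class operator, and the sum of the eigenvalues after the $N$th is the least mean square error of an $N$-dimensional approximation. This leads to the question of the present paper: how large must a filter be in order to have error $\eps$?

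Two lines of work bear on this question. The first is the numerical analysis of the filtering equations. The known rates for quantization and Galerkin methods depend on the dimension of the signal or on the smoothness of the coefficients; see \cite{pp}, and \cite{fsx} for Galerkin methods with jump observations. Particle methods have the dimension-free rate $N^{-1/2}$ \cite{bc}. The error bound for the Wiener chaos scheme of Lototsky-Mikulevicius-Rozovskii \cite{lmr} is factorial in the order of the chaos, but algebraic in the number of time modes. The second line is model reduction. In the absence of multiplicative terms, fast eigenvalue decay for Gramians is well understood \cite{pe,op}. With such terms, Benner-Breiten \cite{bb} treated operators of low rank, which multiplication by a sensor is not, and Jarlebring-Mele-Palitta-Ringh \cite{jmpr} obtained rank bounds by truncating a Neumann series. We know of no earlier bound which is better than every power of $N$ for merely bounded sensors, and of no matching lower bound.

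Here we answer the question for time-homogeneous signals with a sectorial generator and a square integrable initial density, observed in independent noises through finitely many bounded measurable sensors. All reversible signals are covered, including pure jump ones, and so are uniformly elliptic diffusions in divergence form with bounded measurable coefficients. Write $L=\log(1/\eps)$ and measure the error by the mean total variation distance at time $T$. We prove three results.

First, an explicit linear recursive filter of dimension at most
$$
\exp\Big\{(4+o(1))\frac{L\log\log L}{\log L}\Big\}=\eps^{-o(1)}
$$
has error at most $\eps$, and this bound does not involve the state space. For suitable reversible chains, no method with output in a fixed linear space of measures can lower the constant $4$ (Theorem \ref{main1}). Second, if the generator satisfies a Weyl bound of dimension $n$, then the dimension $\exp\{(2+o(1))\sqrt{nL\log L}\}$ is enough. The order $\sqrt{L\log L}$ is attained by Brownian motion on a torus with suitable sensors (Theorem \ref{main2}). Third, without any Weyl bound the filter can be described with $\exp\{3\sqrt{L\log L}\}$ bits, while Brownian motion on $\mT^2$ can require $\exp\{\frac17\sqrt{L\log L}\}$ bits (Theorem \ref{main3}). The last lower bound applies to all methods, linear or not.

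Several tools are borrowed. We use the Takenaka-Malmquist basis \cite{hvw} with geometric poles in the manner of Newman \cite{ne}, the moment matching property of rational Krylov spaces for bilinear systems \cite{bd}, and Stechkin's selection of the largest terms, which gave dimension-free rates for parametric equations in \cite{cds}. One step uses the path switching of Karlin-McGregor \cite{km}. We stress that the results are asymptotic and that their constants are large. They concern the size of the filter, and not the cost of the resolvent equations which are solved beforehand to build it.

Section \ref{pre} contains the model and an approximation theorem for an evolution equation. The three results are proved in Sections \ref{free}, \ref{fixed} and \ref{bits}.

\section{Preliminary}\label{pre}

This section fixes the setting and proves the estimate behind all the upper bounds.

\subsection{Notation and terminology}

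Let $E$ be a Polish space with a Borel probability $m$. The norm and inner product of the complex space $H=L^2(m)$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Finite-dimensional subspaces of $H$ are always spanned by real functions. For a signed measure $\mu$ we write $\mu(f)=\int f\dif\mu$ and $\|\mu\|_{\TV}=\sup_{|f|\leq1}|\mu(f)|$. The Euclidean norm is $|\cdot|$, and $\mT=\mR/2\pi\mathbb Z$. For scalar or $H$-valued random variables, $\|\cdot\|_a$ is the $L^a$ norm under the measure $\tP$ introduced below. Throughout, $L=\log(1/\eps)$.

\subsection{A nonlinear filtering problem}

Let $X$ be a time-homogeneous c\`adl\`ag Markov process on $E$ with semigroup $P_t$ and generator $\cL$. We observe the $\mR^d$-valued process
$$
Y_t=\int_0^th(X_s)\dif s+W_t
$$
and an integer-valued random measure $N_\lambda$ with compensator $\lambda(X_{t-},u)\dif t\,\nu(\dif u)$. Here $W$ is a Brownian motion, $\nu$ is a $\sigma$-finite measure on a mark space $\mU$, and $\lambda>0$. Let $\mathscr F_t^Y$ be the filtration generated by $Y$ and $N_\lambda$.

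\medskip

{\bf Assumption 1.} $P_t$ induces a strongly continuous semigroup on $H$. There are $S\geq1$ and $\kappa\geq0$ such that $A:=\cL^*$ satisfies
$$
|\im\langle Af,f\rangle|\leq S\re\langle(\kappa-A)f,f\rangle,\qquad f\in\cD(A).
$$
The law of $X_0$ is $p_0m$ with $p_0\in H$.

\medskip

{\bf Assumption 2.} There is a finite or countable orthonormal family $(\chi_j)$ in $L^2(\nu)$ with $\lambda(x,\cdot)-1=\sum_jg_{d+j}(x)\chi_j$. Put $g_l=h^l$ for $l\leq d$. The \emph{sensors} $g_l$ are measurable, and the numbers $\gamma_l:=\sup|g_l|$ satisfy $\Gamma:=\sum_l\gamma_l^2<\infty$.

\medskip

For $r\geq2$ set
$$
G_r:=\max\Big\{1,\Big(\sum_l\gamma_l^{1/r}\Big)^r\Big\}.
$$
We say that there are \emph{finitely many sensors} if $l$ takes $q<\infty$ values, and then we put $\gamma=\max\gamma_l$. This holds when $\mU$ is finite, and it also allows $\nu(\mU)=\infty$. In this case we call $T,S,\kappa,\|p_0\|,q,\gamma$ the \emph{data}.

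\begin{example}\label{ex}\rm
If $X$ is reversible with respect to $m$, the sector condition holds with $S=1$ and $\kappa=0$. Next let $\cL=\frac12\mathrm{div}(a\nabla)+b\cdot\nabla$ on $\mR^n$, where $a,b$ are bounded and measurable and $a$ is symmetric and uniformly elliptic. Take $m$ proportional to $e^{-|x|}\dif x$ and put $\hat b=b+\frac12ax/|x|$. Then
$$
-\langle\cL f,f\rangle=\frac12\int a\nabla f\cdot\nabla\bar f\,\dif m-\int(\hat b\cdot\nabla f)\bar f\,\dif m.
$$
Young's inequality, applied to this form and its adjoint, gives the sector condition with $S=1$ and $\kappa=2\sup|a^{-1/2}\hat b|^2$. The same holds on $\mT^n$ with the uniform measure and $\hat b=b$.
\end{example}

We construct the model from a reference probability $\tP$, under which $X,Y,N_\lambda$ are independent, $Y$ is a Brownian motion and $N_\lambda$ is Poisson with intensity $\dif t\,\nu(\dif u)$. Put
$$
M^l=Y^l\quad(l\leq d),\qquad M_t^{d+j}=\int_0^t\!\int_\mU\chi_j(u)\big(N_\lambda(\dif s,\dif u)-\dif s\,\nu(\dif u)\big).
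$$
These are L\'evy martingales with $\langle M^l,M^{l'}\rangle_t=\delta_{ll'}t$. Let $\Lambda$ be the stochastic exponential of $\sum_l\int g_l(X_{s-})\dif M^l_s$, and let $\dif\mP=\Lambda_T\dif\tP$. By the Kallianpur-Striebel formula,
$$
\pi_t(f):=\mE[f(X_t)|\mathscr F_t^Y]=\frac{\rho_t(f)}{\rho_t(1)},\qquad\rho_t(f):=\tE[f(X_t)\Lambda_t|\mathscr F_t^Y].
$$
Expand $\Lambda_t$ into iterated integrals, integrate out $X$ and use the Markov property. This gives $\rho_t=p_tm$, where
\begin{equation}\label{chaos}
p_t=\sum_{k\geq0}\sum_{l_1,\dots,l_k}\int_{0<s_1<\dots<s_k\leq t}e^{(t-s_k)A}g_{l_k}\cdots g_{l_1}e^{s_1A}p_0\,\dif M^{l_1}_{s_1}\cdots\dif M^{l_k}_{s_k}.
\end{equation}
This is the Picard series of the unique mean square bounded mild solution of the Zakai equation
\begin{equation}\label{zakai}
\dif p_t=Ap_t\dif t+\sum_lg_lp_{t-}\dif M_t^l.
\end{equation}
The terms of the series are orthogonal and $\|e^{tA}\|\leq e^{\kappa t}$, so that
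\begin{equation}\label{energy}
\|p_t\|_2\leq e^{(\kappa+\Gamma/2)t}\|p_0\|.
\end{equation}

\subsection{An evolution equation for a sectorial operator}

Let $\theta=\arctan(2S)$ and $\Sigma_\theta=\{z:|\arg z|\leq\theta\}\cup\{0\}$. For $\beta>0$, an operator $B$ on a Hilbert space is said to be of \emph{class $\beta$} if $-B$ generates a strongly continuous semigroup and the numerical range of $B$ lies in $\beta+\Sigma_\theta$. Outside this sector one then has $\|(z-B)^{-1}\|\leq1/\dist(z,\beta+\Sigma_\theta)$; see \cite[Section V.3]{ka}.

Let $\sigma_1,\sigma_2,\dots$ be $\beta$ times the sequence
$$
1;\quad1,2;\quad1,2,4;\quad1,2,4,8;\quad\dots
$$
and let $\phi_j$ be the function on $(0,\infty)$ with Laplace transform
$$
R_j(z):=\frac{\sqrt{2\sigma_j}}{z+\sigma_j}\prod_{i<j}\frac{z-\sigma_i}{z+\sigma_i}.
$$
The $\phi_j$ form the Takenaka-Malmquist orthonormal system in $L^2(0,\infty)$. It is complete, because its span contains $t^ie^{-\beta t}$ for every $i\geq0$.

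\begin{lemma}\label{basis}
There are $C_1\geq1$ and $c_1>0$, depending only on $S$, such that, with $\alpha_j:=C_1e^{-c_1\sqrt j}$, every $B$ of class $\beta$ and every $t>0$ satisfy
$$
t\phi_j(t)^2\leq2j,\qquad\sqrt{2j}\,\|R_j(B)\|\leq\beta^{-1/2}\alpha_j,\qquad e^{-tB}=\sum_j\phi_j(t)R_j(B).
$$
\end{lemma}

\begin{proof}
By scaling we take $\beta=1$. The Laplace transform of $(t\phi_j)'$ is $-zR_j'(z)$, and on the imaginary axis
$$
\Big|\frac{zR_j'(z)}{R_j(z)}\Big|\leq1+\sum_{i<j}\frac{2\sigma_i|z|}{\sigma_i^2+|z|^2}\leq j.
$$
So $\|(t\phi_j)'\|_{L^2}\leq j$ by Plancherel's theorem. Integrating $(t\phi_j^2)'\leq2\phi_j\,(t\phi_j)'$ gives the first bound.

Let $\theta'=\theta/2+\pi/4$ and let $z$ lie on the boundary of $\frac12+\Sigma_{\theta'}$. There $\|(z-B)^{-1}\|\leq C/|z|$. The first factor of $R_j(z)$ has modulus at most $|z|^{-1/2}$ and the other factors have modulus at most $1$. Those with $\frac12\leq\sigma_i/|z|\leq2$ have modulus at most $2^{-\eta}$, for some $\eta=\eta(S)\in(0,\frac14]$. The first $j-1$ terms of the sequence contain the complete groups $(1,\dots,2^i)$ for $0\leq i\leq J$, with $J\geq\sqrt j-3$. Each group with $2^i\geq|z|$ supplies one such factor, and there are at least $J-\log_2(2|z|)$ of these groups. Hence
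$$
|R_j(z)|\leq|z|^{-1/2}\,2^{-\eta J}(2|z|)^\eta.
$$
The Cauchy integral over this contour gives $\|R_j(B)\|\leq C2^{-\eta\sqrt j}$, and the second bound follows.

Finally, $\int_0^\infty\phi_j(t)e^{-tB}u\,\dif t=R_j(B)u$. So the expansion, applied to a vector $u$, holds in $L^2(\dif t)$. By the two bounds it converges in operator norm, locally uniformly in $t>0$. Thus it holds for each $t>0$.
\end{proof}

Let $B$ be of class $\beta$ on $H$ and preserve real functions. Denote by $U_tu$ the mild solution of
\begin{equation}\label{evo}
\dif x_t=-Bx_t\dif t+\sum_lg_lx_{t-}\dif M_t^l,\qquad x_0=u.
\end{equation}
Let $V\subset\cD(B)$ be finite-dimensional, with orthogonal projection $\Pi$. Denote by $U_t^Vu$ the solution obtained when $B,g_l,u$ are replaced by $B_V:=\Pi B|_V$, $\Pi g_l|_V$ and $\Pi u$. The operator $B_V$ is again of class $\beta$.

\begin{theorem}\label{krylov}
Under Assumption 2 there is $C_0\geq1$, depending only on $S$, with the following property. Let $r\geq2$, $G_r<\infty$, and let $B$ as above be of class
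$$
\beta=\beta_r:=(C_0r)^{4r}G_r^2.
$$
For each real $u\in H$ and each integer $N\geq1$ there is $V_u\subset\cD(B)$ with $\dim V_u\leq N$ such that, for all finite-dimensional $V$ with $V_u\subset V\subset\cD(B)$,
$$
\|U_tu-U_t^Vu\|_2\leq2t^{-1/2}N^{1-r}\|u\|,\qquad t>0.
$$
\end{theorem}

\begin{proof}
For a word $w=(j_0,l_1,j_1,\dots,l_k,j_k)$ with $k\geq0$, define
\begin{align*}
\cR_w&:=R_{j_k}(B)g_{l_k}\cdots R_{j_1}(B)g_{l_1}R_{j_0}(B),\\
\xi_w(t)&:=\int_{0<s_1<\dots<s_k\leq t}\phi_{j_0}(s_1)\phi_{j_1}(s_2-s_1)\cdots\phi_{j_k}(t-s_k)\,\dif M^{l_1}_{s_1}\cdots\dif M^{l_k}_{s_k},\\
a_w&:=\beta^{-1/2}\alpha_{j_0}\prod_{i=1}^k\big(\beta^{-1/2}\gamma_{l_i}\alpha_{j_i}\big),
\end{align*}
with $\xi_w=\phi_{j_0}$ if $k=0$. By the It\^o isometry, $\tE\xi_w(t)^2$ is the convolution of the probability densities $\phi_{j_i}^2$, evaluated at $t$. Multiply by $t$, and write $t$ as the sum of the $k+1$ time gaps. Lemma \ref{basis} gives $t\,\tE\xi_w(t)^2\leq\sum_i2j_i\leq\prod_i2j_i$, and so
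\begin{equation}\label{term}
\|\xi_w(t)\|_2\,\|\cR_w\|\leq t^{-1/2}a_w.
\end{equation}

We have $\sum_j\alpha_j^{1/r}\leq2C_1r^2/c_1^2\leq\frac12(C_0r)^2$ for a suitable $C_0$. The choice of $\beta$ then gives
$$
\sum_j(\beta^{-1/2}\alpha_j)^{1/r}\leq\frac12,\qquad\sum_{l,j}(\beta^{-1/2}\gamma_l\alpha_j)^{1/r}\leq\frac12.
$$
Therefore $\sum_wa_w^{1/r}\leq1$, and the set $\cW:=\{w:a_w\geq N^{-r}\}$ satisfies
\begin{equation}\label{count}
\#\cW\leq N,\qquad\sum_{w\notin\cW}a_w\leq N^{1-r}.
\end{equation}
Insert the expansion of $e^{-tB}$ in the Picard series of \eqref{evo}. By \eqref{term} the result converges absolutely in mean square, and
\begin{equation}\label{expand}
U_tu=\sum_w\xi_w(t)\cR_wu,\qquad U_t^Vu=\sum_w\xi_w(t)\cR_w^V\Pi u.
\end{equation}
Here $\cR_w^V$ is built from the compressed operators, and it also satisfies \eqref{term}.

Put $v_w=\cR_wu\in\cD(B)$ and $V_u=\mathrm{span}\{v_w:w\in\cW\}$. By \eqref{term}--\eqref{expand}, it remains to prove that $\cR_w^V\Pi u=v_w$ for $w\in\cW$. The set $\cW$ is stable under deleting the last pair $(l_k,j_k)$ and under lowering the last index. We may therefore use induction on $k$, and then on $j=j_k$.

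Write $v_w=R_j(B)y$, where $y=u$ if $k=0$, and $y=g_{l_k}v_{w'}$ with $w'$ the shortened word otherwise. By induction on $k$, we have to show $R_j(B_V)\Pi y=v_w$. Let $w^-$ be $w$ with $j$ replaced by $j-1$. Then
$$
(B+\sigma_j)v_w=\begin{cases}\sqrt{2\sigma_1}\,y,&j=1,\\ \sqrt{\sigma_j/\sigma_{j-1}}\,(B-\sigma_{j-1})v_{w^-},&j>1.\end{cases}
$$
Since $v_w,v_{w^-}\in V$, applying $\Pi$ gives the same recursion with $B_V$ and $\Pi y$. As $B_V+\sigma_j$ is invertible, the induction is complete.
\end{proof}

With finitely many sensors we have $G_r\leq\max\{1,\gamma q^r\}$, and so
\begin{equation}\label{beta}
\log\beta_r=(4+o(1))\,r\log r,\qquad r\to\infty.
\end{equation}

\section{Optimal dimension for the Zakai equation on an arbitrary state space}\label{free}

We define the filters used for the upper bounds, and a wider notion of approximation for which the lower bounds hold. We then show that the two need the same dimension in the worst case, on the logarithmic scale.

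\begin{definition}
Let $V\subset\cD(A)$ be finite-dimensional, with orthogonal projection $\Pi$. The Galerkin filter on $V$ is the linear system
$$
\dif z_t=\Pi Az_t\dif t+\sum_l\Pi(g_lz_{t-})\dif M_t^l,\qquad z_0=\Pi p_0,
$$
with output $\pi_t^V:=z_tm/\|z_t\|_{L^1(m)}$, where $0/0=0$.
\end{definition}

\begin{definition}
The width $\mathbf n(\eps)$ of a filtering problem is the least dimension of a real linear space $\mathcal V$ of finite signed measures such that $\mE\dist_{\TV}(\pi_T,\mathcal V)\leq\eps$.
\end{definition}

The second definition puts no restriction on how the coefficients are computed from the observation. For any $\mathscr F_t^Y$-measurable real $z\in H$, the $L^1(m)$ distance between the normalizations of $p_t$ and $z$ is at most $2\|p_t-z\|/\rho_t(1)$. Since $\rho_t(1)$ is the density of $\mP$ with respect to $\tP$ on $\mathscr F_t^Y$, we get
\begin{equation}\label{normal}
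\mE\big\|\pi_t-zm/\|z\|_{L^1(m)}\big\|_{\TV}\leq2\|p_t-z\|_2.
\end{equation}

\begin{theorem}\label{main1}
(i) Let Assumptions 1 and 2 hold, let $r\geq2$ and $G_r<\infty$. For every integer $N\geq1$ there is a Galerkin filter of dimension at most $N$ such that, for $0<t\leq T$,
$$
\mE\|\pi_t-\pi_t^V\|_{\TV}\leq2\|p_t-z_t\|_2\leq4t^{-1/2}e^{(\kappa+\beta_r)t}\|p_0\|\,N^{1-r}.
$$

(ii) Let Assumptions 1 and 2 hold with finitely many sensors. There is a Galerkin filter with $\mE\|\pi_t-\pi_t^V\|_{\TV}\leq\eps\sqrt{T/t}$ for $0<t\leq T$ and
$$
\log\mathbf n(\eps)\leq\log\dim V\leq(4+o(1))\frac{L\log\log L}{\log L},\qquad\eps\to0,
$$
where $o(1)$ depends only on $\eps$ and the data.

(iii) For each small $\eps$ there is a stationary, irreducible and reversible chain on a finite set, observed with $d=1$, $|h|\leq1$ and $\lambda\equiv1$, such that
$$
\log\mathbf n(\eps)\geq(4-o(1))\frac{L\log\log L}{\log L}.
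$$
\end{theorem}

{\bf Proof of Theorem \ref{main1} (i) and (ii).} The operator $B=\beta_r+\kappa-A$ is of class $\beta_r$. Moreover $p_t=e^{(\kappa+\beta_r)t}U_tp_0$ and $z_t=e^{(\kappa+\beta_r)t}U_t^Vp_0$. So (i) follows from Theorem \ref{krylov} and \eqref{normal}.

For (ii), fix $\delta\in(0,1)$ and take $r=(1-\delta)\log L/(4\log\log L)$. By \eqref{beta}, $\beta_r\leq L^{1-\delta+o(1)}=o(L)$. Hence (i) gives the required error with $\log N=(1+o(1))L/(r-1)$. Since $\delta$ is arbitrary, (ii) follows. \qed

\medskip

For the lower bounds, suppose that $m$ is invariant, $p_0=1$, $d=1$, $|h|\leq1$ and $\lambda\equiv1$. Written in terms of the time gaps, the kernel of the $k$th Wiener chaos of $\rho_T(f)$ is
$$
\cK_kf(\tau):=m\big(hP_{\tau_1}hP_{\tau_2}\cdots hP_{\tau_k}f\big),\qquad\tau\in\Delta_k:=\Big\{\tau_i>0,\ \sum_i\tau_i<T\Big\}.
$$
We will use hypercontractivity \cite[Theorem 5.10]{ja}: if $F$ lies in the sum of the Wiener chaoses of order at most $k$, then $\|F\|_a\leq(a-1)^{k/2}\|F\|_2$ for $a\geq2$.

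\begin{lemma}\label{rank}
In this setting, suppose that $\|\cK_kf\|_{L^2(\Delta_k)}\geq\omega\sup|f|$ for all $f$ in a $D$-dimensional space of bounded real functions. If $\dim\mathcal V<D$, then for every $a\geq2$,
$$
\big(\mE\dist_{\TV}(\pi_T,\mathcal V)\big)^{1-1/a}\geq e^{-T}(2a)^{-k/2}\omega.
$$
\end{lemma}

\begin{proof}
Choose $f$ in the given space with $\sup|f|=1$ and $\mu(f)=0$ for all $\mu\in\mathcal V$. Then $|\pi_T(f)|\leq\min\{1,\dist_{\TV}(\pi_T,\mathcal V)\}$. Let $F$ be the $k$th chaos component of $\rho_T(f)$, normalized by $\|F\|_2=1$. By H\"older's inequality,
$$
\omega\leq\tE[\rho_T(f)F]=\mE[\pi_T(f)F]\leq\big(\mE\dist_{\TV}(\pi_T,\mathcal V)\big)^{1-1/a}(\mE|F|^a)^{1/a}.
$$
Finally, $\mE|F|^a\leq\|\Lambda_T\|_2\|F\|_{2a}^a\leq e^{T/2}(2a)^{ka/2}$.
\end{proof}

{\bf Proof of Theorem \ref{main1} (iii).} \emph{Step 1: the chain.} For a large integer $k$ put
$$
K=k\log k,\qquad J=\Big\lfloor\frac{\log k}{\log\log k}\Big\rfloor,\qquad\mu_a=e^{a/J}\quad(1\leq a\leq J^2).
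$$
There are $D=J^{2k}$ words $w=(a_1,\dots,a_k)$ in the letters $1,\dots,J^2$. The states are the \emph{nodes} $(w,i,y)$ with $1\leq i\leq k$, the \emph{links} $(w,i,y,y')$ with $0\leq i\leq k$, and one further state $o$. Here $y,y'\in\{-1,1\}$. The link $(w,i,y,y')$ is adjacent to $(w,i,y)$ and to $(w,i+1,y')$, where $(w,0,y)$ and $(w,k+1,y')$ are read as $o$.

From a link or from $o$, the chain jumps to each neighbour at rate $K$. From $(w,i,y)$ it jumps to each of its four neighbours at rate $K\mu_{a_i}/2$. The chain is irreducible. It is reversible for the probability $m$ which gives mass $1/Z$ to each link and to $o$, and mass $2/(Z\mu_{a_i})$ to $(w,i,y)$, where $Z\leq13kD$. Let
$$
h(w,0,y,y')=y',\qquad h(w,i,y,y')=yy'\quad(1\leq i<k),
$$
and let $h=0$ elsewhere.

\emph{Step 2: the kernel.} Fix $w$. For $1\leq i\leq k$ define three functions, equal to zero except for
$$
e_i^-(w,i-1,y,y')=y',\qquad e_i^0(w,i,y)=y,\qquad e_i^+(w,i,y,y')=y.
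$$
They have mean zero. Summing over the free sign, we find
$$
K^{-1}\cL e_i^\pm=-2e_i^\pm+\mu_{a_i}e_i^0,\qquad K^{-1}\cL e_i^0=e_i^-+e_i^+-2\mu_{a_i}e_i^0.
$$
So their span is invariant under $P_\tau$. Let $\psi_{a_i}(K\tau)$ be the coefficient of $e_i^-$ in $P_\tau e_i^+$. Then $|\psi_a|\leq1$. Solving the three resolvent equations gives its Laplace transform
\begin{equation}\label{lap}
\hat\psi_a(z)=\frac1{2(z+1)(z+2)}\cdot\frac{\mu_a}{\zeta(z)+\mu_a},\qquad\zeta(z):=\frac{z(z+2)}{2(z+1)}.
\end{equation}
Next, $he_i^0=0$, $he_i^-=e_{i-1}^+$ for $i>1$, $he_i^+=e_{i+1}^-$ for $i<k$, and $he_k^+=0$. The function $he_1^-$ is the indicator of four links. Put $f_w:=e_k^+$. Starting from $f_w$, a function of nonzero mean is reached after $k$ multiplications by $h$ only if each multiplication lowers the index. Therefore
\begin{equation}\label{prod}
\cK_kf_w(\tau)=\frac4Z\prod_{i=1}^k\psi_{a_i}(K\tau_i).
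\end{equation}

\emph{Step 3: independence of the $\psi_a$.} The inverse of the Cauchy matrix $(1/(\mu_a+\mu_b))$ has entries \cite{sc}
$$
\frac{4\mu_a\mu_b}{\mu_a+\mu_b}\,\Theta_a\Theta_b,\qquad\Theta_a:=\prod_{l\neq a}\frac{\mu_a+\mu_l}{\mu_a-\mu_l}.
$$
Since $\int_0^\infty\log\coth x\,\dif x=\pi^2/8$, we have $|\Theta_a|\leq\prod_{l\geq1}\coth^2(l/2J)\leq e^{\pi^2J/2}$. Since $z/2\leq\zeta(z)\leq z$ for $z>0$, there are $z_b\in[1,2e^J]$ with $\zeta(z_b)=\mu_b$. For $\psi=\sum_ac_a\psi_a$, \eqref{lap} now yields
$$
|c|\leq e^{CJ}\max_b|\hat\psi(z_b)|\leq e^{CJ}\big(\|\psi\|_{L^2(0,T\log k)}+Jk^{-T}|c|\big).
$$
As $J=o(\log k)$, the last term can be absorbed for large $k$. After a change of variable, with a larger $C$,
$$
\|\psi(K\cdot)\|_{L^2(0,T/k)}\geq K^{-1/2}e^{-CJ}|c|.
$$

\emph{Step 4: conclusion.} Let $f=\sum_wc_wf_w$. The supports of the $f_w$ are disjoint, so $\sup|f|\leq|c|$. Use \eqref{prod}, and apply the last inequality in each variable of $(0,T/k)^k\subset\Delta_k$. The hypothesis of Lemma \ref{rank} follows with
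$$
\omega=\frac4Z\big(K^{-1/2}e^{-CJ}\big)^k=\exp\big\{-(\tfrac12+o(1))k\log k\big\}.
$$
With $a=\log k$, the lemma shows that every space of dimension less than $D$ has error at least $\exp\{-(\frac12+o(1))k\log k\}$. Fix $\delta\in(0,1)$ and take $k=\lfloor(2-\delta)L/\log L\rfloor$. For small $\eps$ this error exceeds $\eps$. Hence
$$
\log\mathbf n(\eps)\geq2k\log J=(4-2\delta+o(1))\frac{L\log\log L}{\log L}.
$$
Since $\delta$ is arbitrary, (iii) follows. \qed

\begin{remark}\rm
Part (i) allows infinitely many sensors. Suppose that $\mU$ is a torus, $\nu$ is Lebesgue measure, and $\lambda(x,\cdot)$ is smooth with derivative bounds uniform in $x$. The Fourier basis gives $G_r<\infty$ for all $r$, so the optimal error is still smaller than every power of $1/N$.
\end{remark}

\begin{remark}\rm
The sector condition cannot be omitted. On $\mT$ take $X_t=X_0+2\pi t/T$ with $X_0$ uniform, and $h=D^{-1}\sum_{j=1}^D\cos jx$. For $f=\sum_{j=1}^Dc_j\cos jx$ we have $\cK_1f(\tau)=(2D)^{-1}\sum_jc_j\cos(2\pi j\tau/T)$. Lemma \ref{rank}, with $a=4$ and $\omega$ of order $D^{-3/2}$, shows that the worst case width is at least of order $\eps^{-1/2}$.
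\end{remark}

\section{Optimal dimension for the Zakai equation under a Weyl bound}\label{fixed}

The chains of the preceding section have very many slowly decaying modes. In this section we limit their number, and a much smaller filter becomes sufficient.

\medskip

{\bf Assumption 3.} There are $n,C_2>0$ such that for each $\beta\geq1$ there is an orthogonal projection $Q_\beta$, onto a subspace of $H$ of dimension at most $C_2\beta^{n/2}$, with
$$
\beta\|f\|^2\leq\re\langle(\kappa-A)f,f\rangle+\beta\|Q_\beta f\|^2,\qquad f\in\cD(A).
$$

For reversible signals this is an upper Weyl bound on the eigenvalues. It holds for the diffusions on $\mT^n$ of Example \ref{ex}, with $Q_\beta$ the projection onto the frequencies of size at most $C\sqrt\beta$.

\begin{theorem}\label{main2}
(i) Let Assumptions 1--3 hold with finitely many sensors. There is a Galerkin filter with $\mE\|\pi_t-\pi_t^V\|_{\TV}\leq\eps\sqrt{T/t}$ for $0<t\leq T$ and
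$$
\log\dim V\leq(2+o(1))\sqrt{nL\log L},
$$
where $o(1)$ depends only on $\eps$, $n$, $C_2$ and the data.

(ii) Let $X$ be a stationary Brownian motion on $\mT^n$. For each small $\eps$ there is an observation with $d=1$, $|h|\leq1$ and $\lambda\equiv1$ such that
$$
\log\mathbf n(\eps)\geq\big(2^{-1/2}-o(1)\big)\sqrt{L\log L}.
$$
\end{theorem}

{\bf Proof of Theorem \ref{main2} (i).} We damp only the slow modes, which avoids the factor $e^{\beta_rt}$. Let $\beta=\beta_r$, $Q=Q_{2\beta}$ and $B=\kappa-A+2\beta Q$. Then $\re\langle Bf,f\rangle\geq2\beta\|f\|^2$, and so
$$
|\im\langle Bf,f\rangle|\leq S\re\langle Bf,f\rangle\leq2S\re\langle(B-\beta)f,f\rangle.
$$
Thus $B$ is of class $\beta$. Let $u_1,\dots,u_D$ be a real orthonormal basis of the range of $Q$. With the spaces of Theorem \ref{krylov}, put $V=V_{p_0}+V_{u_1}+\dots+V_{u_D}$. Then $\dim V\leq(1+D)N$.

Write $U_{s,t}$ and $U_{s,t}^V$ for the solution maps started at time $s$. They are independent of $\mathscr F_s^Y$ and jointly distributed as $U_{t-s}$ and $U^V_{t-s}$. The process $x_t=e^{-\kappa t}p_t$ solves \eqref{evo} with the additional forcing $2\beta Qx_t\dif t$. By the stochastic Fubini theorem and uniqueness of mild solutions,
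$$
x_t=U_{0,t}p_0+2\beta\sum_{i=1}^D\int_0^t\langle x_s,u_i\rangle U_{s,t}u_i\,\dif s.
$$
Define $y_t$ by the same right hand side with $U^V$ in place of $U$, and let $e_t=x_t-y_t$. Theorem \ref{krylov}, independence and \eqref{energy} give
$$
\|e_t\|_2\leq2N^{1-r}\|p_0\|\big(t^{-1/2}+4\beta De^{\Gamma t/2}t^{1/2}\big).
$$
Now $y_0=\Pi p_0$, and the drift of $y$ is
$$
-B_Vy_t+2\beta\Pi Qx_t=\Pi(A-\kappa)y_t+2\beta\Pi Qe_t.
$$
So $y_t-e^{-\kappa t}z_t$ solves the Galerkin equation for $A-\kappa$, with zero initial value and forcing $2\beta\Pi Qe_t$. The bound \eqref{energy} holds for compressed operators as well. Hence
$$
\|y_t-e^{-\kappa t}z_t\|_2\leq2\beta\int_0^te^{\Gamma(t-s)/2}\|e_s\|_2\,\dif s.
$$
Combining the two estimates, with $C$ depending only on $\kappa$ and $\Gamma$, we obtain
\begin{equation}\label{alltime}
\|p_t-z_t\|_2\leq Ct^{-1/2}e^{Ct}\beta^2(1+D)N^{1-r}\|p_0\|,\qquad t>0.
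\end{equation}
Take $r=\sqrt{L/(n\log L)}$. By \eqref{beta}, $\log\beta=(2+o(1))r\log L=o(L)$, so that $\log(1+D)\leq(1+o(1))\sqrt{nL\log L}$. By \eqref{normal} and \eqref{alltime}, the required error is reached with $\log N=(1+o(1))L/r=(1+o(1))\sqrt{nL\log L}$. \qed

\begin{lemma}\label{vander}
Let $J\geq2$, and let $\mu_1,\dots,\mu_J\in[\frac12,2]$ be at mutual distances at least $1/J$. Then $\psi(\tau)=\sum_ac_ae^{-\mu_a\tau}$ satisfies $\|\psi\|_{L^2(1,2)}\geq J^{-CJ}|c|$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
The points $e^{-\mu_a/J}\in(0,1)$ are at mutual distances at least $e^{-2}J^{-2}$. So the moduli of the coefficients of each of their Lagrange polynomials sum to at most $(2e^2J^2)^J$. It follows that
$$
|c_a|e^{-\mu_a\tau}\leq(2e^2J^2)^J\max_{0\leq j<J}|\psi(\tau+j/J)|.
$$
Square, integrate over $1\leq\tau\leq1+1/J$, and sum over $a$.
\end{proof}

{\bf Proof of Theorem \ref{main2} (ii).} All functions below depend only on the first coordinate $x$. For large $k$ put $J=\lfloor k/\log k\rfloor$ and $\ell=k^2\log k$. Consider the $D=J^k$ words $w=(a_1,\dots,a_k)$ with $J\leq a_i<2J$, and set
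\begin{equation}\label{trig}
\begin{gathered}
h(x)=\frac1{kJ}\sum_{i=1}^k\sum_{a=J}^{2J-1}\cos(ak^{2i}x),\\
n_i(w)=\sum_{j\leq i}a_jk^{2j},\qquad f_w(x)=\cos(n_k(w)x).
\end{gathered}
\end{equation}
Fourier expansion gives
$$
\cK_kf_w(\tau)=(2kJ)^{-k}\sum_{\eta_1+\dots+\eta_k=n_k(w)}\ \prod_{i=1}^ke^{-(\eta_1+\dots+\eta_i)^2\tau_i/2},
$$
where each $\eta_i$ is one of the frequencies $\pm ak^{2j}$ of $h$. In a given term, let $d_j$ be the sum of the signed letters which multiply $k^{2j}$. Then $\sum_j(d_j-a_j)k^{2j}=0$ and $|d_j-a_j|<2J(k+1)<k^2$. This forces $d_j=a_j$ for all $j$. So each of the $k$ powers is used exactly once, and $(\eta_i)$ is a permutation of $(a_ik^{2i})$.

Put $t_i=(Jk^{2i})^{-2}$ and $\mathcal B=\prod_i[t_i,2t_i]$. For large $k$ this box lies in $\Delta_k$, and its volume satisfies $|\mathcal B|^{1/2}=e^{-(1+o(1))\ell}$. A permutation other than the identity has $\eta_1+\dots+\eta_i\geq Jk^{2i+2}$ for some $i$. Its product is therefore at most $e^{-k^4/2}$ on $\mathcal B$.

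The identity contributes $\prod_ie^{-n_i(w)^2\tau_i/2}$. Fix $a_1,\dots,a_{i-1}$. As $a_i$ varies, the numbers $n_i(w)^2t_i/2$ equal $(a_i+\vartheta)^2/(2J^2)$ with a fixed $\vartheta\in[0,1]$, so Lemma \ref{vander} applies to them. Apply it in $\tau_1$, then for each $a_1$ in $\tau_2$, and so on. Since $J\log J\leq k$, we get for $f=\sum_wc_wf_w$
\begin{equation}\label{box}
\begin{aligned}
\|\cK_kf\|_{L^2(\mathcal B)}&\geq(2kJ)^{-k}|\mathcal B|^{1/2}\big(e^{-Ck^2}-k!\sqrt D\,e^{-k^4/2}\big)|c|\\
&=e^{-(1+o(1))\ell}|c|.
\end{aligned}
\end{equation}
Also $\sup|f|\leq\sqrt D|c|$. By Lemma \ref{rank} with $a=\log k$, every space of dimension less than $D$ has error at least $e^{-(1+o(1))\ell}$. Fix $\delta\in(0,1)$ and take the largest $k$ with $\ell\leq(1-\delta)L$. Then $\log k\sim\frac12\log L$, and
$$
\log\mathbf n(\eps)\geq\log D\sim k\log k\sim\sqrt{\tfrac12(1-\delta)L\log L}.
$$
Since $\delta$ is arbitrary, (ii) follows. \qed

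\begin{remark}\rm
In part (i), suppose also that $m$ is invariant and $p_0=1$. Suppose moreover that the filter which uses only the last $s$ units of observation is within $Ce^{-cs}$ of $\pi_t$ in mean total variation, uniformly in $t\geq s$. Take $s$ of order $L$. Run two Galerkin filters, restart them alternately at the multiples of $s$, and read the older one. By \eqref{alltime}, this gives error $\eps$ for all $t\geq1$, still with dimension $\exp\{O(\sqrt{L\log L})\}$.
\end{remark}

\section{The number of bits for the Kushner-Stratonovich equation}\label{bits}

Widths do not constrain methods which parametrize measures nonlinearly. We now introduce a quantity which does, and determine the worst case order of its logarithm.

\begin{definition}
Let $\mathbf b(\eps)$ be the least value of $\log_2\#\cC$ over the finite sets $\cC$ of signed measures such that $\mE\dist_{\TV}(\pi_T,\cC)\leq\eps$.
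\end{definition}

Any method which attains error $\eps$, and whose output at time $T$ is a function of its memory, uses at least $\mathbf b(\eps)$ bits of memory.

\begin{theorem}\label{main3}
(i) Let Assumptions 1 and 2 hold with finitely many sensors. Then $\mathbf b(\eps)\leq\exp\{3\sqrt{L\log L}\}$ for all $\eps$ below a threshold which depends only on the data.

(ii) Let the signal be a stationary Brownian motion on $\mT^2$. For each small $\eps$ there is an observation with $d=2$, $|h^1|,|h^2|\leq1$ and $\lambda\equiv1$ such that $\mathbf b(\eps)\geq\exp\{\frac17\sqrt{L\log L}\}$.
\end{theorem}

{\bf Proof of Theorem \ref{main3} (i).} The constants $C$ depend only on the data. Put
$$
r=\sqrt{L/(2\log L)},\qquad I=\lceil\beta_r\rceil,\qquad N=\big\lceil(I^2/\eps)^{1/(r-1)}\big\rceil.
$$
By \eqref{beta}, both $\log I$ and $\log N$ equal $(1+o(1))\sqrt{2L\log L}$. Divide $[0,T]$ into $I$ equal intervals. Then $p_T=\cU_I\cdots\cU_1p_0$, where the $\cU_i$ are the independent solution maps of \eqref{zakai} on these intervals. Apply \eqref{term}--\eqref{expand} with $B=\beta_r+\kappa-A$ and $t=T/I$. Since $(\beta_r+\kappa)T/I\leq C$, we can write $\cU_i=\sum_w\zeta_w^i\mathcal S_w$, with deterministic operators $\|\mathcal S_w\|\leq1$ and real random variables which satisfy
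$$
\|\zeta_w^i\|_2\leq CI^{1/2},\qquad\sum_{w\notin\cW}\|\zeta_w^i\|_2\leq CI^{1/2}N^{1-r}\leq C\eps I^{-3/2}.
$$
Define $\cU_i'$ by keeping only $w\in\cW$ and rounding each $\zeta_w^i$ to a multiple of $\eps/(NI^2)$. For deterministic $u$,
$$
\|(\cU_i-\cU_i')u\|_2\leq C\eps I^{-3/2}\|u\|,\qquad\max\{\|\cU_iu\|_2,\|\cU_i'u\|_2\}\leq e^{C/I}\|u\|,
$$
where the second bound uses \eqref{energy}. By independence and a telescoping sum, $z=\cU_I'\cdots\cU_1'p_0$ satisfies $\|p_T-z\|_2\leq C\eps I^{-1/2}$.

Let $\cC$ consist of the normalized measures $zm/\|z\|_{L^1(m)}$ which arise when all retained $|\zeta_w^i|$ are at most $IN/\eps^2$. By Chebyshev's inequality this condition fails with $\tP$-probability at most $C\eps^4$. Since $\|\Lambda_T\|_2\leq C$, it fails with $\mP$-probability at most $C\eps^2$. By \eqref{normal}, for small $\eps$,
$$
\mE\dist_{\TV}(\pi_T,\cC)\leq C\eps I^{-1/2}+C\eps^2\leq\eps.
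$$
Finally, $\log_2\#\cC\leq CINL=\exp\{(\sqrt8+o(1))\sqrt{L\log L}\}$. \qed

\medskip

{\bf Proof of Theorem \ref{main3} (ii).} Take $k,\ell,D,h$ as in the proof of Theorem \ref{main2} (ii), and list the functions $f_w$ of \eqref{trig} as $f_1,\dots,f_D$. Put $K=k^{4k}$ and $\delta=e^{-10\ell}$. Write the signal as $(X,X')$, and let
$$
h^1(x,x')=h(Kx),\qquad h^2(x,x')=\frac\delta D\sum_{v=1}^Df_v(Kx)\cos vx'.
$$
The process $\Theta=KX$ is a stationary Brownian motion on $\mT$, run at speed $K^2$. We will show that $\pi_T$ nearly determines a $D$-dimensional vector which is conditionally Gaussian and nondegenerate. The words ``with high probability'' and the symbol $O_P$ refer to $\tP$ as $k\to\infty$.

Let $\Lambda^1_{s,u}$ be the likelihood of the first channel on $[s,u]$. For $s\leq t\leq u$ put
$$
\Phi_t^{s,u}:=\big(\tE[f_v(\Theta_t)\Lambda^1_{s,u}|Y^1]\big)_{v\leq D},\qquad Z^{s,u}:=\tE[\Lambda^1_{s,u}|Y^1].
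$$
Write $\Phi_t,Z$ when $[s,u]=[0,T]$. In $[T-D^{-2},T]$ choose $\lfloor K/(3D^2)\rfloor$ nonoverlapping intervals of length $3/K$. Since $D\leq k^k$, their number is between $k^{2k}/4$ and $K$. Write $\Phi_t^i,Z^i$ for the quantities attached to the $i$th interval, and $I_i$ for its middle third. Let $\mathsf E_t$ be the diagonal matrix with entries $e^{-v^2(T-t)/2}$, $v\leq D$. These entries lie in $[\frac12,1]$ when $t\in I_i$. Define two quadratic forms on $\mR^D$:
$$
\Psi(c):=\int_0^T(c\cdot\mathsf E_t\Phi_t)^2\dif t,\qquad\Psi'(c):=\sum_i\Psi_i(c),\quad\Psi_i(c):=\int_{I_i}(c\cdot\mathsf E_t\Phi^i_t)^2\dif t.
$$

\emph{Step 1: $\Psi'$ is nondegenerate.} Fix $|c|=1$ and $t\in I_i$, and put $F=c\cdot\mathsf E_t\Phi_t^i$. The conditional expectation of $F$ given $Y^1$ up to time $t$ is an unnormalized filter for $\Theta$, over a period of length at least $1/K$. Its $k$th kernel is $\cK_kf(K^2\tau)$, with $f=\sum_v(\mathsf E_tc)_vf_v$. The box $K^{-2}\mathcal B$ lies in the corresponding simplex. So \eqref{box} gives
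$$
\|F\|_2\geq\tfrac12K^{-k}e^{-(1+o(1))\ell}\geq e^{-6\ell}.
$$
The $j$th chaos component of $F$ has norm at most $\sqrt D(3/K)^{j/2}$. Splitting at order $4k$ and using hypercontractivity, we obtain
$$
\|F\|_4\leq9^k\|F\|_2+\sqrt D\sum_{j>4k}(9/K)^{j/2}\leq2\cdot9^k\|F\|_2.
$$
By Minkowski's inequality, $\|\Psi_i(c)\|_2\leq4\cdot81^k\,\tE\Psi_i(c)$. Also $\tE\Psi_i(c)\geq e^{-12\ell}/K$. The Paley-Zygmund inequality gives $\tP\{\Psi_i(c)\geq e^{-13\ell}\}\geq e^{-9k}$ for large $k$. The $\Psi_i(c)$ are independent under $\tP$, so
$$
\tP\{\Psi'(c)<e^{-13\ell}\}\leq\exp\{-e^{-9k}k^{2k}/4\}.
$$
The unit sphere has an $e^{-7\ell}$-net with at most $e^{8\ell D}$ points, and $\ell D=o(e^{-9k}k^{2k})$. Thus, with high probability, $\Psi'\geq e^{-13\ell}$ on the whole net. The trace of $\Psi'$ has mean at most $e^T/D$, so with high probability the seminorm $(\Psi')^{1/2}$ is $1$-Lipschitz. On these two events, $\Psi'(c)^{1/2}\geq e^{-7\ell}$ for all unit vectors $c$.

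\emph{Step 2: $\Psi$ is nondegenerate.} Let $[s,u]$ be the $i$th interval and $t\in I_i$. Let $\hat\Theta$ be an independent copy of $\Theta$, with likelihood $\hat\Lambda^1$ for the same $Y^1$. The $v$th coordinate of $Z^i\Phi_t-Z\Phi_t^i$ equals
$$
\tE\big[(f_v(\Theta_t)-f_v(\hat\Theta_t))\Lambda^1_{0,T}\hat\Lambda^1_{s,u}\,\big|\,Y^1\big].
$$
Exchange the two paths between their first meeting after $s$ and their first meeting after $t$. By the strong Markov property this preserves their joint law. On the event that they meet both in $[s,t]$ and in $[t,u]$, the exchange preserves the product of the likelihoods and changes the sign of the first factor. So this event contributes zero. Its complement has probability at most $Ce^{-K/C}$, because the speed is $K^2$ and both periods have length at least $1/K$. Given the paths, the likelihoods have bounded moments. Hence, with $C$ depending only on $T$,
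$$
\mathcal E^2:=\sum_i\int_{I_i}|Z^i\Phi_t-Z\Phi_t^i|^2\dif t\qquad\text{satisfies}\qquad\tE\mathcal E^2\leq Ce^{-K/C}.
$$
Since $\tE Z^{-1}\leq e^T$ and $\tE Z^i=1$, with high probability $Z\geq1/K$ and $\max_iZ^i\leq K^2$. Then $K^2\Psi(c)^{1/2}\geq K^{-1}\Psi'(c)^{1/2}-\mathcal E$ for all unit vectors $c$. By Step 1, with high probability,
\begin{equation}\label{cov}
\Psi(c)\geq e^{-16\ell}|c|^2,\qquad c\in\mR^D.
\end{equation}

\emph{Step 3: counting.} Given $Y^1$, the vector $\mathcal G=\int_0^T\mathsf E_t\Phi_t\,\dif Y_t^2$ is centered Gaussian with covariance form $\Psi$. For a signed measure $\mu$ put $\mathbf c(\mu)=(\mu(\cos vx'))_{v\leq D}$. Given the signal, the likelihood of the second channel is $1+\int_0^Th^2\dif Y^2+O(\delta^2)$ in $L^2$. Moreover $X'$ is independent of $(X,Y^1)$, and
$$
\tE[\cos(vX_T')\cos(v'X_t')]=\tfrac12e^{-v^2(T-t)/2}\mathbf 1_{\{v=v'\}}.
$$
It follows that
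$$
\mathbf c(\rho_T)=\frac\delta{2D}\mathcal G+O_P(\delta^2\sqrt D),\qquad|\mathbf c(\rho_T)|=O_P(\delta\sqrt D),\qquad\rho_T(1)=Z+O_P(\delta).
$$
Since $\tE\rho_T(1)^{-1}\leq\tE\Lambda_T^{-1}\leq e^{2T}$, we deduce $Z\,\mathbf c(\pi_T)=\frac\delta{2D}\mathcal G+O_P(\delta^2\sqrt D)$.

Suppose that $\mE\dist_{\TV}(\pi_T,\cC)\leq\delta^2$. The Cauchy-Schwarz inequality gives $\tP(\cdot)\leq e^T\mP(\cdot)^{1/2}$, so this distance is $O_P(\delta^2)$. Also $Z=O_P(1)$. Thus the distance from $\mathcal G$ to the set
$$
\{2D\delta^{-1}Z\,\mathbf c(\mu):\mu\in\cC\}
$$
is $O_P(\delta D^{3/2})$, and with high probability it is at most $e^{-9\ell}$. This set is determined by $Y^1$. On the event \eqref{cov}, the conditional probability that $\mathcal G$ lies in a given ball of radius $e^{-9\ell}$ is at most $e^{-\ell D}$. Hence $\#\cC\cdot e^{-\ell D}\geq1-o(1)$, and $\mathbf b(\delta^2)\geq D$ for large $k$.

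Given $\eps$, take the largest $k$ with $20\ell\leq L$. Then $\eps\leq\delta^2$ and $\log D\sim\sqrt{L\log L/40}$. Since $\sqrt{40}<7$, (ii) follows. \qed

\begin{remark}\rm
By Theorems \ref{main2} (i) and \ref{main3} (ii), for Brownian motion on $\mT^2$ the logarithm of the Galerkin dimension and the logarithm of the least number of bits have the same worst case order. On arbitrary state spaces they do not, by Theorems \ref{main1} (iii) and \ref{main3} (i). We have not determined the exact constants in Theorems \ref{main2} and \ref{main3}. All our lower bounds use Brownian channels, and we make no claim of optimality for observations consisting of jumps only.
\end{remark}

\end{document}
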